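\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\unit}{unit}

\title{Randomly Projected Convex Clustering: Path Preservation,\\ Sharp Embedding Dimensions, and Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far $n$ data points with $K$ hidden clusters can be randomly projected before convex clustering stops recovering the clusters. Existing guarantees preserve a sufficient condition for recovery. We give guarantees that preserve recovery itself. For uniform weights and arbitrary data, the embedding dimension $m=O(\epsilon^{-2}\log n)$ preserves every merge time of the clustering path within a factor $1\pm\epsilon$. For Gaussian projections, we determine the dimension needed for perfect recovery with its leading constant. If the original model succeeds on a parameter interval whose endpoints have ratio $r$ and $K=n^{o(1)}$, the worst-case threshold is $m\sim 2\log n/(r^2-1-2\log r)$. The same threshold holds in the weighted setting of earlier work, and for uniform weights we find it for every growth rate of $K$. For arbitrary weights, including nearest-neighbor weights, $m=O(\epsilon^{-2}(K+\log n))$ preserves any recovery that is stable under relative weight perturbations of size $\epsilon$. A term of order $K/\log K$ is unavoidable in this generality.
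\end{abstract}

\section{Introduction}
Clustering methods based on convex optimization have a unique solution and need neither an initial guess nor the number of clusters. The best known of them is the convex clustering model \citep{pelckmans,hocking,lindsten}. For data $a_1,\dots,a_n\in\R^d$, weights $w_{ij}=w_{ji}\ge0$ and a parameter $\gamma>0$, it solves
\begin{equation}\tag{CCM}\label{ccm}
\min_{x_1,\dots,x_n\in\R^d}\ \frac12\sum_{i=1}^n\|x_i-a_i\|^2+\gamma\sum_{i<j}w_{ij}\|x_i-x_j\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm, and puts $i$ and $j$ in the same cluster when $x_i=x_j$. The usual choices are uniform weights, $w_{ij}=1$, and weights supported on a nearest-neighbor graph.

Sufficient conditions for recovering a hidden partition were proved by \citet{panahi} for uniform weights and by \citet{sun} for weights that are large enough on all pairs within each cluster. For uniform weights, the clusters have an exact description \citep{chiquet,jvz,dm}. To reduce the cost when $d$ is large, \citet{wang} draw a random matrix $\Pi\in\R^{m\times d}$, keep the weights, and solve
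\begin{equation}\tag{RPCCM}\label{rp}
\min_{\hat x_1,\dots,\hat x_n\in\R^m}\ \frac12\sum_{i=1}^n\|\hat x_i-\Pi a_i\|^2+\gamma\sum_{i<j}w_{ij}\|\hat x_i-\hat x_j\|.
\end{equation}
They show that the condition of \citet{sun} survives with $m=O(\epsilon^{-2}\log n)$. They also allow $m=O(\epsilon^{-2}\log K)$, at the price of a factor of at least $\sqrt{d/m}$ in the admissible range of $\gamma$. To our knowledge, these are the strongest available guarantees for \eqref{rp} on general data.

Dimension reduction for the \emph{cost} of a clustering is better understood. For K-means and K-medians, $m=O(\epsilon^{-2}\log(K/\epsilon))$ suffices \citep{mmr}. For K-center, $m=O(r^{-2}\log n+\log K)$ gives an $O(r)$-approximation, which is nearly optimal for Gaussian matrices \citep{jks}. Min-sum clustering is treated by \citet{dk}. Such results do not determine which equalities $x_i=x_j$ hold at a minimizer.

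Three questions remain after the work of \citet{wang}. Is recovery preserved when the sufficient condition fails? What is the smallest possible dimension? What happens for nearest-neighbor weights, which the sufficient condition typically excludes? Our contributions address them in turn.
\begin{enumerate}
\item For uniform weights and with no condition on the data, $m=O(\epsilon^{-2}\log n)$ preserves the entire clustering path (Theorem~\ref{thm:path}).
\item For Gaussian matrices and uniform weights, we find the sharp dimension threshold for perfect recovery. In the weighted setting of \citet{wang}, we find it exactly when $K=n^{o(1)}$ and within a factor of two otherwise (Theorems~\ref{thm:interval} and~\ref{thm:sharp}).
\item For arbitrary weights, $m=O(\epsilon^{-2}(K+\log n))$ preserves every stable recovery (Theorem~\ref{thm:stable}). The dependence on $K$ is optimal up to a factor $\log K$ (Theorem~\ref{thm:lower}).
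\end{enumerate}

Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:main} contains the new guarantees and their proofs, and Section~\ref{sec:concl} states what is left open.

\section{Preliminaries}\label{sec:prelim}
We fix the setting and then recall what we need about convex clustering and random projections.

\subsection{Problem Settings}
\noindent\textbf{General problem setting}: We are given a family $A=(a_i)_{i\in[n]}$ in $\R^d$, with repetitions allowed, and a hidden partition $\mathcal V=\{I_1,\dots,I_K\}$ of $[n]=\{1,\dots,n\}$ with $K\ge2$.

\medskip
Table~\ref{tab} lists the notation, most of which follows \citet{sun}. A hat on a quantity defined from $A$ denotes the same quantity for $\Pi A$. Logarithms are natural.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab}
\smallskip
\begin{tabular}{c|l}
\hline
$n_\alpha$, $a^{(\alpha)}$ & size and centroid of the cluster $I_\alpha$\\
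$w_i^{(\beta)}$, $w^{(\alpha,\beta)}$ & $\sum_{j\in I_\beta}w_{ij}$ and $\sum_{i\in I_\alpha}w_i^{(\beta)}$\\
$\bar w^{(\alpha)}$ & $n_\alpha^{-1}\sum_{\beta\ne\alpha}w^{(\alpha,\beta)}$\\
$\mu_{ij}^{(\alpha)}$ & $\sum_{\beta\ne\alpha}|w_i^{(\beta)}-w_j^{(\beta)}|$\\
$A_S$ & the subfamily $(a_i)_{i\in S}$\\
$\bar A$ & the family obtained by replacing each $a_i$ by the centroid of its cluster\\
$\unit(v)$ & $v/\|v\|$, with $\unit(0)=0$\\
\hline
\end{tabular}
\end{table}

\begin{definition}
A model \emph{recovers} $\mathcal V$ at $\gamma$ if the level sets of its solution $i\mapsto x_i(\gamma)$ are exactly $I_1,\dots,I_K$.
\end{definition}

A family $X=(x_i)$ solves \eqref{ccm} if and only if there are multipliers $z_{ij}=-z_{ji}$ with
\begin{equation}\label{kkt}
a_i=x_i+\gamma\sum_j w_{ij}z_{ij},\qquad \|z_{ij}\|\le1,\qquad z_{ij}=\unit(x_i-x_j)\ \text{ if }x_i\ne x_j .
\end{equation}
The next assumption is in force only where we say so.

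\begin{assumption}\label{ass}
The centroids are distinct, and $n_\alpha w_{ij}>\mu_{ij}^{(\alpha)}$ for all $\alpha$ and all distinct $i,j\in I_\alpha$.
\end{assumption}

\subsection{Recovery Guarantees for the Convex Clustering Model}
Under Assumption~\ref{ass}, put
\[
\gamma_{\min}=\max_\alpha\max_{i\ne j\in I_\alpha}\frac{\|a_i-a_j\|}{n_\alpha w_{ij}-\mu^{(\alpha)}_{ij}},\qquad
\gamma_{\max}=\min_{\alpha<\beta}\frac{\|a^{(\alpha)}-a^{(\beta)}\|}{\bar w^{(\alpha)}+\bar w^{(\beta)}}.
\]
\citet[Theorem~5]{sun} prove that \eqref{ccm} recovers $\mathcal V$ on $[\gamma_{\min},\gamma_{\max})$. The two theorems of \citet{wang}, quoted from the arXiv version, give recovery by \eqref{rp} with high probability on
\begin{equation}\label{old}
\begin{aligned}
&[\sqrt{1+\epsilon}\,\gamma_{\min},\sqrt{1-\epsilon}\,\gamma_{\max})&&\text{with }m=O(\epsilon^{-2}\log n),\\
&[\bar S\gamma_{\min},\sqrt{1-\epsilon}\,\gamma_{\max})&&\text{with }m=O(\epsilon^{-2}\log K),\text{ where }\bar S\ge\sqrt{d/m}.
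\end{aligned}
\end{equation}

We next recall the exact theory for uniform weights. It is due to \citet{chiquet} and \citet{dm}; see also \citet{jvz}. We include the short proofs because we reuse their steps.

Let $B=(b_i)_{i\in S}$ be a finite family with mean $\bar b$. A \emph{flow} for $B$ is an array $f_{ij}=-f_{ji}$ with $\sum_{j\in S}f_{ij}=b_i-\bar b$ for all $i\in S$. The \emph{cohesion threshold} $c(B)$ is the minimum of $\max_{i,j}\|f_{ij}\|$ over all flows. For $Y=(y_i)_{i\in S}$, put
\[
D(Y)=\sum_{i<j}\|y_i-y_j\|,\qquad
\ip BY=\sum_i\ip{b_i-\bar b}{y_i}=\frac1{|S|}\sum_{i<j}\ip{b_i-b_j}{y_i-y_j}.
\]
Every flow for $B$ satisfies $\ip BY=\sum_{i<j}\ip{f_{ij}}{y_i-y_j}$.

\begin{lemma}\label{lem:dual}
Given $\ell_{ij}=\ell_{ji}\ge0$, the family $B$ has a flow with $\|f_{ij}\|\le\ell_{ij}$ if and only if $\ip BY\le\sum_{i<j}\ell_{ij}\|y_i-y_j\|$ for all $Y$. In particular, $c(B)=\max\{\ip BY:D(Y)\le1\}$ is a translation-invariant seminorm. Moreover,
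\begin{equation}\label{diam}
\tfrac12\diam B\le\max_i\|b_i-\bar b\|\le|S|\,c(B)\le\diam B.
\end{equation}
\end{lemma}
\begin{proof}
The families $(\sum_jf_{ij})_i$ arising from antisymmetric arrays with $\|f_{ij}\|\le\ell_{ij}$ form a compact convex set with support function $Y\mapsto\sum_{i<j}\ell_{ij}\|y_i-y_j\|$. This proves the equivalence. The first two inequalities in \eqref{diam} follow from the triangle inequality, and the last from the flow $(b_i-b_j)/|S|$.
\end{proof}

Define the \emph{merge times} $\tau_{ij}$ and two thresholds of $\mathcal V$ by
\[
\tau_{ij}=\min_{S\ni i,j}c(A_S),\qquad \gamma_-=\max_\alpha c(A_{I_\alpha}),\qquad
\gamma_+=\min\{c(\bar A_S):S\text{ meets at least two clusters}\}.
\]

\begin{proposition}\label{prop:exact}
Let the weights be uniform, and let $X$ solve \eqref{ccm} at $\gamma$.
\begin{enumerate}
\item For every $S$ we have $\ip{A_S}{X_S}\ge\gamma D(X_S)$, strictly if $X_S$ is not constant.
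\item If $S$ is a level set of $X$, then $(\gamma z_{ij})_{i,j\in S}$ is a flow for $A_S$, so $c(A_S)\le\gamma$.
\item We have $x_i=x_j$ if and only if $\gamma\ge\tau_{ij}$.
\item The partition $\mathcal V$ is recovered if and only if $\gamma_-\le\gamma<\gamma_+$.
\end{enumerate}
\end{proposition}
\begin{proof}
The subdifferential of the norm is monotone, so
\begin{equation}\label{mono}
\ip{z_{ik}-z_{jk}}{x_i-x_j}\ge0\qquad\text{for all }i,j,k.
\end{equation}
Insert \eqref{kkt} into $\ip{A_S}{X_S}$. The multipliers inside $S$ contribute $\gamma D(X_S)$. Those leaving $S$ contribute a nonnegative amount by \eqref{mono}. The remaining term $\ip{X_S}{X_S}$ is positive unless $X_S$ is constant. This proves part 1. If $S$ is a level set and $k\notin S$, then $z_{ik}$ is the same for all $i\in S$, which gives part 2. Parts 1 and 2 and Lemma~\ref{lem:dual} imply part 3.

By part 2, recovery requires $\gamma\ge\gamma_-$. For such $\gamma$, the solutions for $A$ and $\bar A$ are both constant on clusters. The two objectives differ by a constant on such families, so the solutions coincide. Part 3 applied to $\bar A$ now gives part 4.
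\end{proof}

\subsection{Johnson--Lindenstrauss Lemma and Gaussian Projections}
A random matrix $\Pi$ has an \emph{$(\epsilon,\delta)$-DJL distribution} if $\PP[\,|\|\Pi u\|^2-1|>\epsilon\,]\le\delta$ for every unit vector $u$. Such distributions exist with $m=O(\epsilon^{-2}\log(1/\delta))$ \citep{jl,dg}.

We call $\Pi$ \emph{Gaussian} if its entries are independent $N(0,1/m)$ variables. Its restrictions to orthogonal subspaces are then independent. Put
\[
h(t)=\frac{t^2-1}{2}-\log t,\qquad t>0.
\]
For a unit vector $u$ and $0<\lambda<1<\rho$, the chi-square tail bounds \citep{dg} read
\begin{equation}\label{chi}
\PP[\|\Pi u\|\ge\rho]\le e^{-mh(\rho)},\qquad \PP[\|\Pi u\|\le\lambda]\le e^{-mh(\lambda)}.
\end{equation}
By Cram\'er's theorem, both bounds are exact up to a factor $e^{o(m)}$ as $m\to\infty$. For a subspace $U$ of dimension $k\le m$ and $s>0$, \citet[Theorem~II.13]{ds} show that, with probability at least $1-2e^{-s^2/2}$,
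\begin{equation}\label{sub}
\big|\|\Pi u\|-1\big|\le(\sqrt k+s)/\sqrt m\qquad\text{for all unit vectors }u\in U.
\end{equation}

\section{Cluster Recovery Guarantees of the Randomly Projected Model}\label{sec:main}
Throughout this section, \eqref{ccm} and \eqref{rp} use the same weights, which do not depend on $\Pi$.

\subsection{Preservation of the Entire Clustering Path}
A merge time is a minimum over exponentially many sets, so a union bound over these sets is too expensive. We use instead that a single solution $X$ is a dual certificate for all of them at once, by Proposition~\ref{prop:exact}(1).

\begin{theorem}\label{thm:path}
Let the weights be uniform and let $\epsilon,\delta\in(0,1)$. Draw $\Pi$ from any $(\epsilon/8,\delta/(3n^3))$-DJL distribution, so that $m=O(\epsilon^{-2}\log(n/\delta))$ suffices. With probability at least $1-\delta$,
\begin{equation}\label{merge}
\sqrt{1-\epsilon}\,\tau_{ij}\le\hat\tau_{ij}\le\sqrt{1+\epsilon}\,\tau_{ij}\qquad\text{for all }i,j.
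\end{equation}
On this event, every partition that \eqref{ccm} recovers at some $\gamma$ is recovered by \eqref{rp} on $[\sqrt{1+\epsilon}\,\gamma_-,\sqrt{1-\epsilon}\,\gamma_+)$.
\end{theorem}
\begin{proof}
Put $\eta=\epsilon/8$. The number of clusters drops at each positive merge time, so there are at most $n-1$ distinct ones. For each such time $\tau$, fix multipliers $z(\tau)$ at the parameter $\tau$, and let $X^\tau$ be the solution at $(1-\eta)\tau$. For each pair $k<l$, consider the five vectors
\[
z_{kl}(\tau),\qquad p=\unit(a_k-a_l),\qquad u=\unit(x_k^\tau-x_l^\tau),\qquad p+u,\qquad p-u.
\]
There are at most $3n^3$ vectors in all. With probability at least $1-\delta$, all their squared norms are preserved within $1\pm\eta$. Assume this. Polarization then gives $\ip{\Pi p}{\Pi u}\ge\ip pu-\eta$.

Fix $i,j$ and write $\tau=\tau_{ij}$ and $\hat\tau=\hat\tau_{ij}$. If $\tau=0$, then $a_i=a_j$ and $\hat\tau=0$. Let $\tau>0$. At the parameter $\tau$, the points $i,j$ lie in one level set. Applying $\Pi$ to the flow in Proposition~\ref{prop:exact}(2) gives $\hat\tau\le\sqrt{1+\eta}\,\tau$.

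For the lower bound, take $S\ni i,j$ with $c(\Pi A_S)=\hat\tau$ and put $Y=X^\tau_S$. Then $D(Y)>0$, because $x^\tau_i\ne x^\tau_j$. By \eqref{diam}, $\diam A_S\le2|S|\hat\tau/\sqrt{1-\eta}$. Lemma~\ref{lem:dual} and Proposition~\ref{prop:exact}(1) give
\[
\hat\tau\sqrt{1+\eta}\,D(Y)\ge\ip{\Pi A_S}{\Pi Y}\ge\ip{A_S}{Y}-\frac{\eta\diam A_S}{|S|}D(Y)
\ge\Big((1-\eta)\tau-\frac{2\eta\hat\tau}{\sqrt{1-\eta}}\Big)D(Y).
\]
Since $\eta\le1/8$, this implies $(1+3\eta)\hat\tau\ge(1-\eta)\tau$. Hence $\hat\tau\ge(1-4\eta)\tau\ge\sqrt{1-\epsilon}\,\tau$, which proves \eqref{merge}.

If a partition is recovered at some $\gamma$, then parts 3 and 4 of Proposition~\ref{prop:exact} show that $\gamma_-$ is the largest merge time within its clusters and $\gamma_+$ is the smallest merge time across them. The last assertion follows.
\end{proof}

\begin{remark}
We compare Theorem~\ref{thm:path} with the first line of \eqref{old}.
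\begin{enumerate}
\item The dimension has the same order, but $[\gamma_{\min},\gamma_{\max})$ is replaced by the full recovery interval. The difference can be large. For $K$ clusters of equal size with centroids at spacing $s$ on a line, \eqref{kkt} shows that consecutive gaps in the solution for $\bar A$ equal $s-2\gamma n/K$ until they vanish. Thus $\gamma_+=(K-1)\gamma_{\max}$.
\item One matrix works for all levels of the hierarchy. Since \eqref{merge} is two-sided, a partition that \eqref{rp} returns on an interval with endpoint ratio larger than $\sqrt{(1+\epsilon)/(1-\epsilon)}$ also occurs on the path of \eqref{ccm}.
\end{enumerate}
\end{remark}

\subsection{The Sharp Embedding Dimension}
From now on $\Pi$ is Gaussian. Recovery can fail because a cluster expands or because several centroids come too close. To obtain the exact constant, we must pay for these events once per point and once per cluster, rather than once per pair.

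The first lemma handles expansion. As in \citet{mmr}, we allow some pairs to be distorted and control their expected excess. We then reroute the excess through third points; a similar averaging is used by \citet{dk}.

\begin{lemma}\label{lem:fuse}
Suppose that $B=(b_i)_{i\in S}$ has a flow with $\|f_{ij}\|\le\ell_{ij}$, where $\ell$ is a pseudometric on $S$. Let $\rho>1$, $\eta>0$ and $C_1=6/(\eta(\rho-1/\rho))$. With probability at least $1-C_1|S|e^{-mh(\rho)}$, the family $\Pi B$ has a flow with $\|\hat f_{ij}\|\le(\rho+\eta)\ell_{ij}$.
\end{lemma}
\begin{proof}
By \eqref{chi} and the convexity of $h$, a unit vector $u$ satisfies
\[
\EE(\|\Pi u\|-\rho)_+\le\int_\rho^\infty e^{-mh(t)}\,dt\le\frac{e^{-mh(\rho)}}{\rho-1/\rho}.
\]
Let $g_{ij}$ be the point nearest to $\Pi f_{ij}$ in the centered ball of radius $\rho\ell_{ij}$. Put $e_i=\sum_j(\Pi f_{ij}-g_{ij})$ and $L_i=\sum_j\ell_{ij}$. Then $g$ is antisymmetric, $\sum_ie_i=0$, and $\EE\|e_i\|\le L_i\,\EE(\|\Pi u\|-\rho)_+$. By Markov's inequality, with the stated probability, $\|e_i\|\le\eta L_i/6$ for all $i$.

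Fix $Y$. Since $\ell_{ik}\le\ell_{ij}+\min\{\ell_{ik},\ell_{jk}\}$, we have
\[
\ell_{ik}\|y_i-y_j\|\le\ell_{ij}\|y_i-y_j\|+\ell_{ik}\|y_i-y_k\|+\ell_{jk}\|y_j-y_k\|.
\]
Summing over ordered triples and dividing by $|S|$ gives $\sum_iL_i\|y_i-\bar y\|\le6\sum_{i<j}\ell_{ij}\|y_i-y_j\|$. Therefore
\[
\ip{\Pi B}{Y}=\sum_{i<j}\ip{g_{ij}}{y_i-y_j}+\sum_i\ip{e_i}{y_i-\bar y}\le(\rho+\eta)\sum_{i<j}\ell_{ij}\|y_i-y_j\|,
\]
and Lemma~\ref{lem:dual} supplies the flow.
\end{proof}

For contraction, we first show that the cohesion threshold of a fixed family obeys the same tail bound as the length of one vector.

\begin{lemma}\label{lem:one}
If $c(B)>0$ and $0<\lambda<1$, then $\PP[c(\Pi B)\le\lambda c(B)]\le e^{-mh(\lambda)}$.
\end{lemma}
\begin{proof}
Take an optimal flow $f$, and take $Y$ with $D(Y)=1$ and $\ip BY=c(B)$. Put $u_{ij}=\unit(y_i-y_j)$. The identity $c(B)=\sum_{i<j}\ip{f_{ij}}{y_i-y_j}$ forces $f_{ij}=c(B)u_{ij}$ whenever $y_i\neq y_j$. Let
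\[
Q=\sum_{i<j}\|y_i-y_j\|\,\|\Pi u_{ij}\|^2 .
\]
Then $\ip{\Pi B}{\Pi Y}=c(B)Q$, and $D(\Pi Y)\le\sqrt Q$ by the Cauchy--Schwarz inequality. Hence $c(\Pi B)\ge c(B)\sqrt Q$. The variable $Q$ is a convex combination of variables with law $\chi^2_m/m$, so Jensen's inequality gives $\EE e^{-sQ}\le(1+2s/m)^{-m/2}$ for $s\ge0$. With $s=m(\lambda^{-2}-1)/2$, Markov's inequality yields $\PP[Q\le\lambda^2]\le e^{-mh(\lambda)}$.
\end{proof}

The threshold $\gamma_+$ involves exponentially many families. We confine them to $O(K\log n)$ balls and replace each ball by a sample of constant size. The idea of sampling independently of $\Pi$ and then exchanging the two sources of randomness follows \citet{cw}.

\begin{lemma}\label{lem:sep}
For $0<\eta<\lambda<1$ there is a constant $C_2=C_2(\lambda,\eta)$ such that
\[
\PP[\hat\gamma_+<(\lambda-\eta)\gamma_+]\le C_2K\log(2n)\,e^{-mh(\lambda)}.
\]
\end{lemma}
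\begin{proof}
It suffices to bound $\PP[\hat\gamma_+\le(\lambda-\eta)\gamma]$ for each $0<\gamma<\gamma_+$ and let $\gamma\uparrow\gamma_+$. By scaling, take $\gamma=1$. Write $B=(b_i)=\bar A$, and let $X,z$ satisfy \eqref{kkt} for $B$ with uniform weights. Since $\gamma_+>1$, we have $x_i\ne x_j$ for $i,j$ in different clusters.

\emph{Step 1: localization.} Choose $\lambda_0\in(0,\lambda)$ with $h(\lambda_0)=2h(\lambda)$, and put $q=\lambda_0/32$. Let $E$ be the event that $\|\Pi(b_i-b_j)\|\ge\lambda_0\|b_i-b_j\|$ for all $i,j$. Then
\[
\PP[E^c]\le\min\{1,K^2e^{-2mh(\lambda)}\}\le Ke^{-mh(\lambda)}.
\]
For $\alpha\in[K]$ and a power of two $s\in[1,n]$, let $T=\{i:\|b_i-a^{(\alpha)}\|\le4s/\lambda_0\}$. Let $F_{\alpha,s}$ be the event that some set $S$ satisfies
\begin{equation}\label{bad}
I_\alpha\subseteq S\subseteq T,\qquad|S\setminus I_\alpha|\ge2q|T|,\qquad c(\Pi B_S)\le\lambda-\eta.
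\end{equation}

Suppose that $E$ holds and $\hat\gamma_+\le\lambda-\eta$. By Proposition~\ref{prop:exact}, the solution for $\Pi B$ at $\lambda-\eta$ has a level set $S$ that is a union of at least two clusters, and $c(\Pi B_S)\le\lambda-\eta$. Let $I_\alpha$ be a smallest cluster in $S$, and choose $s$ with $s\le|S|<2s$. By \eqref{diam}, $\diam B_S\le2|S|/\lambda_0$, so $S\subseteq T$. As $T$ meets two clusters, \eqref{diam} also gives $1<c(B_T)\le8s/(\lambda_0|T|)$. Thus $|S\setminus I_\alpha|\ge s/2\ge2q|T|$, and $F_{\alpha,s}$ holds. There are at most $K\log_2(2n)$ pairs $(\alpha,s)$, so it remains to bound each $\PP[F_{\alpha,s}]$ by a constant times $e^{-mh(\lambda)}$.

\emph{Step 2: sampling.} Fix $i_0\in I_\alpha$. Draw $i_1,\dots,i_k$ uniformly from $T$, independently of each other and of $\Pi$. Put $N=|T|/k$ and $\zeta=q\eta/4$. Let $\varphi$ be an antisymmetric array on $T$ with $\|\varphi_{ij}\|\le1$. Call the sample \emph{accurate} for $\varphi$ if
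\[
\Big\|\sum_{j\in T}\varphi_{i_tj}-N\sum_{t'=0}^k\varphi_{i_ti_{t'}}\Big\|\le\zeta kN\qquad\text{for }t=0,\dots,k.
\]
Given $i_t$, the vector inside the norm, divided by $N$, is a sum of at most $k$ independent centered vectors of norm at most $2$, plus a remainder of norm at most $2$. The norm of the sum has fourth moment at most $48k^2$. Hence, for $\zeta k>2$, accuracy fails with probability at most $48k^2(k+1)/(\zeta k-2)^4$.

Now fix $\Pi\in F_{\alpha,s}$, a set $S$ as in \eqref{bad}, and an optimal flow $f$ for $\Pi B_S$, extended by zero to $T$. By the last bound and Chebyshev's inequality, we can choose $k$ depending only on $\lambda,\eta$ such that, with probability at least $1/2$, the sample is accurate for both $z$ and $f$ and has at least $qk$ terms in $S\setminus I_\alpha$.

\emph{Step 3: the sample contracts.} For such a sample, let $R=\{t:i_t\in S\}$, $B'=(b_{i_t})_{t\in R}$ and $Y=(x_{i_t})_{t\in R}$. Then $2\zeta k/|R|\le\eta/2$. Also $D(Y)>0$, because $0\in R$ and some term lies in $S\setminus I_\alpha$. Accuracy for $z$ gives
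\[
b_{i_t}=\Big(x_{i_t}+\sum_{j\notin T}z_{i_tj}+N\sum_{t'\notin R}z_{i_ti_{t'}}\Big)+N\sum_{t'\in R}z_{i_ti_{t'}}+e_t,\qquad\|e_t\|\le\zeta kN.
\]
By \eqref{mono}, the bracket contributes a nonnegative amount to $\ip{B'}{Y}$. The next term contributes $ND(Y)$, and the errors contribute at least $-(\eta/2)ND(Y)$. Thus $c(B')\ge N(1-\eta/2)>0$.

By accuracy for $f$, a translate of $\Pi B'$ differs from $(N\sum_{t'\in R}f_{i_ti_{t'}})_{t\in R}$ by at most $\zeta kN$ in each term. Since $c$ is a seminorm, \eqref{diam} gives
\[
c(\Pi B')\le N(\lambda-\eta)+N\eta/2\le\lambda\,c(B').
\]
So, with probability at least $\PP[F_{\alpha,s}]/2$ over $\Pi$ and the sample, some subfamily $B'$ of the sample has $c(B')>0$ and $c(\Pi B')\le\lambda c(B')$. For each fixed sample, Lemma~\ref{lem:one} bounds the probability of this by $2^{k+1}e^{-mh(\lambda)}$. By Fubini's theorem, $\PP[F_{\alpha,s}]\le2^{k+2}e^{-mh(\lambda)}$.
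\end{proof}

These lemmas give recovery intervals for every $m$, with no dependence on $d$.

\begin{theorem}\label{thm:interval}
Let $\Pi$ be Gaussian, let $0<\eta<\lambda<1<\rho$, and let $C_1,C_2$ be as above.
\begin{enumerate}
\item For uniform weights, \eqref{rp} recovers $\mathcal V$ on $[(\rho+\eta)\gamma_-,(\lambda-\eta)\gamma_+)$ with probability at least $1-C_1ne^{-mh(\rho)}-C_2K\log(2n)e^{-mh(\lambda)}$.
\item Under Assumption~\ref{ass}, \eqref{rp} recovers $\mathcal V$ on $[(\rho+\eta)\gamma_{\min},\lambda\gamma_{\max})$ with probability at least $1-C_1ne^{-mh(\rho)}-K^2e^{-mh(\lambda)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, apply Lemma~\ref{lem:fuse} to each cluster with $\ell_{ij}=\gamma_-$ for $i\ne j$. Then use Lemma~\ref{lem:sep} and Proposition~\ref{prop:exact}(4).

For part 2, we insert the rerouted flow into the certificate of \citet{sun}. Apply Lemma~\ref{lem:fuse} to each cluster with $f_{ij}=(a_i-a_j)/n_\alpha$ and $\ell_{ij}=\|f_{ij}\|$, and apply \eqref{chi} to the differences of centroids. With the stated probability, there are flows $\hat f$ for the projected clusters such that, for all $\gamma$ in the interval,
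\[
\|\hat f_{ij}\|\le\gamma\big(w_{ij}-\mu_{ij}^{(\alpha)}/n_\alpha\big),\qquad
\|\Pi(a^{(\alpha)}-a^{(\beta)})\|>\gamma(\bar w^{(\alpha)}+\bar w^{(\beta)}).
\]
Minimize \eqref{rp} over families that take a single value $y_\alpha$ on each $I_\alpha$. The optimality condition is
\[
n_\alpha(\Pi a^{(\alpha)}-y_\alpha)=\gamma\sum_{\beta\ne\alpha}w^{(\alpha,\beta)}v_{\alpha\beta},
\]
where $v_{\alpha\beta}=-v_{\beta\alpha}$ is a subgradient of the norm at $y_\alpha-y_\beta$. Hence $\|\Pi a^{(\alpha)}-y_\alpha\|\le\gamma\bar w^{(\alpha)}$, and the $y_\alpha$ are distinct. Set $z_{ij}=v_{\alpha\beta}$ for $i\in I_\alpha$, $j\in I_\beta$ and $\alpha\ne\beta$. For distinct $i,j\in I_\alpha$, define $z_{ij}$ by
\[
\gamma w_{ij}z_{ij}=\hat f_{ij}-\frac{\gamma}{n_\alpha}\sum_{\beta\ne\alpha}\big(w_i^{(\beta)}-w_j^{(\beta)}\big)v_{\alpha\beta}.
\]
Then $\|z_{ij}\|\le1$, and summing over $j$ verifies \eqref{kkt} for the data $\Pi A$.
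\end{proof}

We now show that the exponents are the right ones. Fix $r>1$. Let $\mathcal U_r$ be the class of instances with uniform weights, $\gamma_+>0$ and $\gamma_+\ge r\gamma_-$. Let $\mathcal W_r$ be the class of instances that satisfy Assumption~\ref{ass} and $\gamma_{\max}\ge r\gamma_{\min}$. In both classes $d$ is unrestricted. For $\kappa\ge0$, define
\[
\theta(r,\kappa)=\inf_{1/r<\lambda<1}\max\Big\{\frac1{h(r\lambda)},\frac\kappa{h(\lambda)}\Big\}.
\]

\begin{theorem}\label{thm:sharp}
Let $\Pi$ be Gaussian, and let $n\to\infty$ with $2\le K\le n/2$ and $\log K/\log n\to\kappa$.
\begin{enumerate}
\item If $\liminf m/\log n>\theta(r,\kappa)$, then \eqref{rp} recovers $\mathcal V$ on a nonempty interval with probability $1-o(1)$, uniformly over $\mathcal U_r$. The same holds over $\mathcal W_r$ if $\liminf m/\log n>\theta(r,2\kappa)$.
\item If $\limsup m/\log n<\theta(r,\kappa)$, then both classes contain instances for which, with probability $1-o(1)$, \eqref{rp} does not recover $\mathcal V$ at any $\gamma$.
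\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, take $\theta'$ strictly between $\theta(r,\kappa)$ and $\liminf m/\log n$. Choose $\lambda_1\in(1/r,1)$ with $\theta'h(r\lambda_1)>1$ and $\theta'h(\lambda_1)>\kappa$. Apply Theorem~\ref{thm:interval}(1) with $\rho=r\lambda_1-2\eta$ and $\lambda=\lambda_1+\eta$. For small fixed $\eta$, the failure probability tends to zero. The interval is $[(r\lambda_1-\eta)\gamma_-,\lambda_1\gamma_+)$, which is nonempty. For $\mathcal W_r$, use Theorem~\ref{thm:interval}(2) and replace $\kappa$ by $2\kappa$.

For part 2, let $n_1=n-K+1$, and let the other clusters be singletons. Put $M=\lfloor n/\log n\rfloor$ and take orthonormal vectors $e_1,\dots,e_M,e'_1,\dots,e'_{\lfloor K/2\rfloor}$. The first cluster has $M$ outer points $(n_1-M)e_i$ and $n_1-M$ inner points, all equal to $-\sum_ie_i$. Its centroid is $0$. Group the clusters into pairs, leaving the last one alone if $K$ is odd. Within the $l$-th pair $(\alpha,\beta)$, let $a^{(\beta)}-a^{(\alpha)}=r(n_\alpha+n_\beta)e'_l$. Keep centroids from different groups at distance at least $2rn$.

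With uniform weights, this instance is in $\mathcal U_r$. Indeed, sending $e_i$ from the $i$-th outer point to each inner point is a flow, so $\gamma_-\le1$. If $S$ meets two groups, then $c(\bar A_S)\ge r$ by \eqref{diam}. If $S$ meets just the two clusters of the $l$-th pair, the test family equal to $e'_l$ on $I_\beta$ and $0$ on $I_\alpha$ gives $c(\bar A_S)\ge r(n_\alpha+n_\beta)/|S|\ge r$.

For $\mathcal W_r$, use weight $0$ between groups, weight $2$ between outer points, and weight $1$ otherwise. Then all $\mu_{ij}^{(\alpha)}$ vanish. Distances in the first cluster are at most $\sqrt2\,n_1$ between outer points and at most $n_1$ otherwise. Hence $\gamma_{\min}\le1$, while $\gamma_{\max}=r$.

Suppose that \eqref{rp} recovers $\mathcal V$ at $\gamma$. We claim that, for both choices of weights,
\begin{equation}\label{nec}
\frac{n_1-M}{n_1+M}\max_i\|\Pi e_i\|\le\gamma<r\min_l\|\Pi e'_l\|.
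\end{equation}
The terms of \eqref{kkt} coming from other clusters are constant on $I_1$. Thus $\Pi a_i=\gamma\sum_{j\in I_1}w_{ij}z_{ij}$ for $i\in I_1$, which gives the left inequality. For uniform weights, the right inequality follows from $\gamma<\hat\gamma_+$ and \eqref{diam}. For the other weights, let $y_\alpha\ne y_\beta$ be the solution values on a pair. Averaging \eqref{kkt} over each of its clusters gives $\|\Pi(a^{(\beta)}-a^{(\alpha)})\|=\|y_\beta-y_\alpha\|+\gamma(n_\alpha+n_\beta)$, and the claim follows.

It remains to show that \eqref{nec} fails with probability $1-o(1)$. By passing to subsequences, we may assume that $m$ is constant or $m\to\infty$. If $m$ is constant, the maximum tends to infinity in probability while the minimum stays bounded in probability.

If $m\to\infty$, take $\theta'$ strictly between $\limsup m/\log n$ and $\theta(r,\kappa)$. When $\kappa>0$, let $\lambda$ be the point where the two terms defining $\theta(r,\kappa)$ are equal. Then $\theta'h(r\lambda)<1$ and $\theta'h(\lambda)<\kappa$. When $\kappa=0$, we have $\theta(r,0)=1/h(r)$, and we take $\lambda>1$ with $\theta'h(r\lambda)<1$. In both cases choose $\rho>r\lambda$ with $\theta'h(\rho)<1$. Independence and the exactness of \eqref{chi} give $\max_i\|\Pi e_i\|\ge\rho$ with probability $1-o(1)$. They also give $\min_l\|\Pi e'_l\|\le\lambda$ with probability $1-o(1)$ when $\kappa>0$; when $\kappa=0$, this follows from the law of large numbers. Since $M=o(n_1)$, these two events contradict \eqref{nec} for large $n$.
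\end{proof}

\begin{remark}
We spell out some consequences.
\begin{enumerate}
\item If $K=n^{o(1)}$, the threshold in both classes is $m\sim2\log n/(r^2-1-2\log r)$. For other $K$, it is exact for $\mathcal U_r$ and is determined within a factor of two for $\mathcal W_r$, since $\theta(r,2\kappa)\le2\theta(r,\kappa)$.
\item Since $h(1+t)\sim t^2$ as $t\to0$, we have $\theta(r,\kappa)\sim(1+\sqrt\kappa)^2/(r-1)^2$ as $r\downarrow1$.
\item Take $\eta=1$ and $\rho=2+\sqrt{2\log(4n/\delta)/m}$ in Lemma~\ref{lem:fuse}, and use $h(\rho)\ge(\rho-1)^2/2$. The proof of Theorem~\ref{thm:interval}(2) then replaces $\bar S\ge\sqrt{d/m}$ in \eqref{old} by $3+\sqrt{2\log(4n/\delta)/m}$, with failure probability $\delta$ for this step. Some growth with $n$ or $d$ is necessary: by Theorem~\ref{thm:sharp}(2), no dimension depending only on $K$ and $r$ suffices, even for $K=2$.
\end{enumerate}
\end{remark}

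\subsection{Recovery Guarantees for Arbitrary Weights}
For arbitrary weights, recovery on a long interval is not enough. Place two points at the origin and join them with weight $\omega$. Join the first with weight $1$ to three points $Ru_1,Ru_2,Ru_3$, where the $u_k$ are unit vectors with sum zero. For all $\gamma<R$, the model \eqref{ccm} returns the pair and three singletons. If \eqref{rp} does the same, with value $y$ on the pair, then \eqref{kkt} gives $\|y\|\le\gamma\omega$ and $\|\sum_k\unit(R\Pi u_k-y)\|\le2\omega$. Almost surely $\sum_k\unit(\Pi u_k)\ne0$. So for fixed $m$ and $\gamma$, the probability of recovery tends to zero with $\omega$.

We exclude such exact cancellations by a stability condition in the spirit of \citet{bl}.

\begin{definition}
The recovery of $\mathcal V$ at $\gamma$ is \emph{$\epsilon$-stable} if, for every symmetric $t\in[1-\epsilon,1+\epsilon]^{K\times K}$, the model \eqref{ccm} with the weights $t_{\alpha\beta}w_{ij}$ $(i\in I_\alpha,\ j\in I_\beta)$ recovers $\mathcal V$ at $\gamma$.
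\end{definition}

This condition allows sparse graphs. It holds for some $\epsilon>0$ whenever each cluster is connected and recovery persists after the weights within clusters are multiplied by some factor less than one. Indeed, the minimizer among families constant on clusters depends continuously on $t$, and the small resulting change in \eqref{kkt} can be routed along a spanning tree of each cluster.

\begin{theorem}\label{thm:stable}
Let the weights be arbitrary, let $\epsilon,\delta\in(0,1)$, and suppose that the recovery of $\mathcal V$ at $\gamma$ is $\epsilon$-stable. If $\Pi$ is Gaussian and
\[
m\ge64\,\epsilon^{-2}\big(K+\log(4n/\delta)\big),
\]
then \eqref{rp} recovers $\mathcal V$ at $\gamma$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $U$ be the span of the centroids. By \eqref{sub} with $s^2=2\log(4/\delta)$, the matrix $\Pi$ preserves all norms in $U$ within $1\pm\epsilon/4$ with probability at least $1-\delta/2$. Condition on a restriction $\Pi|_U$ with this property.

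Fix $t_{\alpha\alpha}=1-\epsilon$, and let the remaining entries of the symmetric matrix $t$ range over $[1-\epsilon,1+\epsilon]$. By stability, the solution of \eqref{ccm} with the perturbed weights takes distinct values $y_\alpha(t)$ on the clusters. By strong convexity, these values are continuous in $t$. They uniquely minimize
\[
\frac12\sum_\alpha n_\alpha\|y_\alpha-a^{(\alpha)}\|^2+\gamma\sum_{\alpha<\beta}t_{\alpha\beta}w^{(\alpha,\beta)}\|y_\alpha-y_\beta\|.
\]
Orthogonal projection onto $U$ does not increase this function, so they lie in $U$. Put $u_{\alpha\beta}(t)=\unit(y_\alpha(t)-y_\beta(t))$. The continuous map
\[
(t_{\alpha\beta})_{\alpha<\beta}\longmapsto\big(1/\|\Pi u_{\alpha\beta}(t)\|\big)_{\alpha<\beta}
\]
sends the cube $[1-\epsilon,1+\epsilon]^{K(K-1)/2}$ into itself. By Brouwer's theorem, it has a fixed point $t^*$.

Let $X,z$ satisfy \eqref{kkt} for the weights given by $t^*$, and put $\hat z_{ij}=t^*_{\alpha\beta}\Pi z_{ij}$ for $i\in I_\alpha$, $j\in I_\beta$. Then
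\[
\Pi a_i=\Pi x_i+\gamma\sum_jw_{ij}\hat z_{ij}.
\]
For $i,j$ in different clusters, $\Pi x_i\neq\Pi x_j$, and the fixed point equation gives $\hat z_{ij}=\unit(\Pi x_i-\Pi x_j)$. So $\Pi X$ solves \eqref{rp} and recovers $\mathcal V$, provided that $\|\Pi z_{ij}\|\le1+\epsilon$ within clusters.

The vectors $z_{ij}$ were chosen using only $\Pi|_U$, which is independent of $\Pi|_{U^\perp}$. Write $z_{ij}=z'+z''$ with $z'\in U$ and $z''\perp U$. Conditionally, $\Pi z_{ij}$ has the law of $\Pi z'+\|z''\|G/\sqrt m$, where $G$ is standard normal in $\R^m$. Its norm is an $m^{-1/2}$-Lipschitz function of $G$, with mean at most $(\|\Pi z'\|^2+\|z''\|^2)^{1/2}\le1+\epsilon/4$. Gaussian concentration bounds the probability that it exceeds $1+\epsilon$ by $e^{-9m\epsilon^2/32}\le\delta/n^2$. A union bound over at most $n^2/2$ pairs completes the proof.
\end{proof}

The term $K$ cannot be replaced by $\log K$, or even by $K^{0.99}$. In the construction below, a small displacement in one direction is sent to a hub along many paths. In $\R^d$, each path damps it strongly. After projection, each path passes a random one-dimensional component of it, and these components add up to a multiple of the displacement.

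\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,m_0>0$ with the following property. Whenever $n>K$ and $m_0\le m\le c_0K/\log K$, there is an instance with $n$ points and $K$ clusters such that, at $\gamma=1$:
\begin{enumerate}
\item \eqref{ccm} recovers $\mathcal V$ for all symmetric weights $w'_{ij}\in[0.98w_{ij},1.02w_{ij}]$, so the recovery is $0.02$-stable;
\item \eqref{rp} with Gaussian $\Pi$ fails to recover $\mathcal V$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}
\begin{proof}
An \emph{anchor} is a point with exactly one edge of positive weight. Suppose that it has position $b$ and weight $w$, and that its neighbor has value $x$. Minimizing over the variable of the anchor leaves a convex, $w$-Lipschitz function of $x$. Where $\|x-b\|>w$, this function equals $w\|x-b\|-w^2/2$, and the anchor takes the value $b+w\unit(x-b)\ne x$. We eliminate anchors in this way and treat them as fixed at their positions.

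\emph{Step 1: the base instance.} Let $N=C_0m$ and $L=\lceil4\log m\rceil$, so that $0.6^L\le m^{-2}$. The absolute integer constant $C_0\ge100$ is chosen in Step 3. Take orthonormal vectors $g,e_0,\dots,e_N,p_1,\dots,p_N$ and parameters $0<\omega\le1/(50N)$ and $0<\sigma\le1$. Put $\Delta=\sigma\omega^{L+1}$. Place a hub $H$ at $0$. For each $k\in[N]$, form a path with edge weights $\omega$ through points at
\[
-p_k,\quad0,\quad p_k,\quad2p_k,\quad\dots,\quad Lp_k,\quad(L+1)p_k+\sigma e_0.
\]
The paths share only the hub, and their endpoints are anchors. For $l\in[L]$, call the point at $lp_k$ the node $(k,l)$, and join it with weight $1$ to two anchors at $lp_k\pm2e_k$. All other weights are zero.

\emph{Step 2: the original problem.} Consider any weights $w'$ as in the statement. Fix all remaining variables except $x_{k,l}$ at the solution. The resulting function is $1$-strongly convex and has a subgradient of norm at most $0.04+2.04\omega$ at $lp_k$. Hence $\|x_{k,l}-lp_k\|\le0.05$. Similarly, $\|x_H\|\le2.04N\omega\le0.05$. The side anchors take values within $0.1$ of $lp_k\pm e_k$, and the end anchors take values within $0.1$ of their positions. All solution values are therefore distinct. Like the data, they are orthogonal to $g$.

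Let $\psi_0=|\ip{x_H}{e_0}|$, $\psi_l=\max_k|\ip{x_{k,l}}{e_0}|$ for $l\in[L]$, and $\psi_{L+1}=\sigma$. At the hub and the nodes, the optimality condition is
\[
x_i-a_i+\sum_j\frac{w'_{ij}}{\|x_i-x_j\|}(x_i-x_j)=0,
\]
with anchors at their positions. The coefficient of a path edge is at most $1.02\omega/0.9\le1.14\omega$. The coefficients of the two side edges of a node sum to at least $1.96/2.05\ge0.95$. Taking $e_0$-coordinates gives
\[
\psi_0\le1.14N\omega\psi_1\le\psi_1,\qquad1.95\psi_l\le1.14\omega(\psi_{l-1}+\psi_{l+1})\quad(l\in[L]).
\]
If $\psi_{l-1}\le\psi_l$, the second inequality gives $\psi_l\le0.6\omega\psi_{l+1}\le\psi_{l+1}$. By induction, for $m\ge114C_0$,
\begin{equation}\label{leak}
|\ip{x_H}{e_0}|\le1.14N\,0.6^L\Delta\le\Delta/100.
\end{equation}

\emph{Step 3: the projected problem.} Now use the weights $w$. Put
\[
\tilde e_k=\unit(\Pi e_k),\qquad\tilde p_k=\unit(\Pi p_k),\qquad P_k=I-\tilde p_k\tilde p_k^\top,\qquad v_k=\unit(P_k\tilde e_k).
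\]
Let $E$ be the event that the images of $g$ and of all $e_k,p_k$ have norms within $m^{-1/3}$ of $1$, that $|\ip{\tilde e_k}{\tilde p_k}|\le m^{-1/3}$ for all $k\in[N]$, and that
\begin{equation}\label{cov}
\Big\|C_0^{-1}\sum_{k=1}^Nv_kv_k^\top-I\Big\|\le0.01
\end{equation}
in operator norm. The $v_k$ are independent and uniform on the unit sphere. Thus \eqref{cov} holds with probability at least $1-2e^{-m}$ for a large absolute constant $C_0$ \citep[Theorems~3.4.6 and~4.6.1]{vershynin}. Each of the other $O(m)$ conditions fails with probability $e^{-\Omega(m^{1/3})}$. Hence $\PP[E]>0.995$ for large $m$. Fix $\Pi\in E$.

When $\sigma=0$, the edge terms of the optimality condition cancel in pairs if the hub and the nodes stay at their projected positions. This configuration is therefore the solution. Near it, the objective is smooth with Hessian at least $I$. By the implicit function theorem, the solution has a derivative $\xi$ with respect to $\sigma$ at $0$. Put
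\[
\omega_k=\frac{\omega}{\|\Pi p_k\|},\qquad Q_k=\Big(I+\frac{I-\tilde e_k\tilde e_k^\top}{\|\Pi e_k\|}\Big)^{-1},\qquad\xi_{k,0}=\xi_H,\qquad\xi_{k,L+1}=\Pi e_0.
\]
The derivative satisfies
\[
\xi_{k,l}=\omega_kQ_kP_k(\xi_{k,l-1}+\xi_{k,l+1}-2\xi_{k,l}),\qquad\xi_H=\sum_k\omega_kP_k(\xi_{k,1}-2\xi_H).
\]
Expand the solution of this linear system in powers of $\omega$. Each power advances by at most one edge, so the source first reaches the hub at order $L+1$. Therefore
\begin{equation}\label{signal}
\lim_{\omega\to0}\lim_{\sigma\to0}\frac{\hat x_H}{\Delta}=\Gamma\,\Pi e_0,\qquad\Gamma=\sum_{k=1}^N\|\Pi p_k\|^{-(L+1)}(P_kQ_kP_k)^L.
\end{equation}
We have $Q_k=\beta_kI+(1-\beta_k)\tilde e_k\tilde e_k^\top$, where $\beta_k=\|\Pi e_k\|/(1+\|\Pi e_k\|)\le0.6$. So $P_kQ_kP_k$ has the eigenvector $v_k$ with an eigenvalue in $[1-m^{-2/3},1]$, and its other eigenvalues lie in $[0,0.6]$. Since $Lm^{-1/3}\to0$, the $k$-th term of $\Gamma$ is $v_kv_k^\top$ times a scalar $1+o(1)$, plus a matrix of norm $O(m^{-2})$, uniformly over $k$ and $E$. By \eqref{cov}, $\|C_0^{-1}\Gamma-I\|\le0.02$ for large $m$. As $C_0\ge100$, it follows that
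\begin{equation}\label{align}
\|C_0^{-1}(\Gamma\,\Pi e_0+\Pi g)-\tilde e_0\|\le0.05.
\end{equation}

\emph{Step 4: a cluster that detects the difference.} Add two points $q,q'$ at $-\Delta g$ and join them with weight $0.8\nu$, where $\nu>0$. Join $q$ to the hub with weight $\nu$, and join $q'$ with weight $\nu$ to an anchor at $-\Delta g-e_0$. Let $\mathcal V$ consist of $\{q,q'\}$ and singletons.

The added penalty is $O(\nu)$-Lipschitz. By strong convexity, the solution converges to that for $\nu=0$ as $\nu\to0$, uniformly over the perturbed weights. Let $v$ be the unit vector from the value of $q$ to that of the hub, and $v'$ the unit vector from the new anchor to the value of $q'$. Let $w_1,w_2$ be the weights of these two edges, and $w_3$ the weight between $q$ and $q'$. In either model, \eqref{kkt} gives $x_q-x_{q'}=w_1v+w_2v'-2w_3z_{qq'}$. Hence
\begin{equation}\label{test}
x_q=x_{q'}\iff\|w_1v+w_2v'\|\le2w_3 .
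\end{equation}

In \eqref{ccm}, $v\to\unit(x_H+\Delta g)$ and $v'\to e_0$, with $x_H$ as in Step 2. Since $x_H\perp g$, \eqref{leak} shows that these limits have inner product at most $0.01$. For small $\nu$, we get $\|w_1v+w_2v'\|\le1.46\nu<1.56\nu\le2w_3$. Thus $q$ and $q'$ merge, while all other values remain distinct. This is assertion 1.

In \eqref{rp} with $\Pi\in E$, take $\omega$, then $\sigma$, then $\nu$ sufficiently small. By \eqref{signal} and \eqref{align}, $\ip v{v'}\ge0.99$. Thus $\|w_1v+w_2v'\|>1.9\nu>2w_3$, and $q,q'$ are separated by \eqref{test}. Applying Fatou's lemma to the three limits gives deterministic $\omega,\sigma,\nu$, small enough for assertion 1, for which the failure probability is at least $\PP[E]-0.005\ge0.99$.

This instance has $K_0=N(3L+2)+3=O(m\log m)$ clusters and $K_0+1$ points. For small $c_0$ we have $K_0<K$. Add $K-K_0$ distant clusters, each made of coincident points with zero weights, to reach $n$ points in total.
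\end{proof}

\begin{remark}
The term $\log n$ in Theorem~\ref{thm:stable} is also necessary. Take the uniform instance of Theorem~\ref{thm:sharp}(2) with two clusters and $r>(1+\epsilon)/(1-\epsilon)$. At $\gamma=1/(1-\epsilon)$, every admissible $t$ satisfies $\gamma t_{11}\ge\gamma_-$ and $\gamma t_{12}<r$, so the recovery is $\epsilon$-stable. Further clusters can be added as in the last proof. Consequently, for fixed $\epsilon\le0.02$, failure probability $1/2$ and large $n\ge2K$, the worst-case Gaussian dimension lies between constant multiples of $K/\log K+\log n$ and $K+\log n$.
\end{remark}

\section{Conclusion and Future Works}\label{sec:concl}
With uniform weights, a random projection of logarithmic dimension preserves the whole convex clustering path, and the Gaussian dimension threshold for recovering a given partition is $\theta(r,\kappa)\log n$. With arbitrary weights, stable recovery is preserved as well, but the required dimension can be nearly linear in the number of clusters.

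Two gaps remain. For the class $\mathcal W_r$ with $\kappa>0$, we have only placed the constant between $\theta(r,\kappa)$ and $\theta(r,2\kappa)$. For arbitrary weights, the upper and lower bounds differ by a factor $\log K$, and Theorem~\ref{thm:lower} concerns a prescribed value of $\gamma$. Our lower bounds are proved for Gaussian matrices. It would be useful to know whether embeddings that depend on the data, or weights recomputed after projection, can do better.

\end{document}
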